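# A Scaling Proof for Recoverability Analysis of Blind Source Separation Based on Sparse Representation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In underdetermined blind source separation (BSS), a sparse source vector can be estimated by minimizing its 1-norm subject to the mixing equations. Li, Amari, Cichocki, and Guan studied this method for a known real mixing matrix and noiseless mixtures. They proved that, for a uniformly random sign pattern with a fixed number of nonzero entries, the probability of recovery is continuous in the mixing matrix outside a set of measure zero. This paper gives a short proof, for all dimensions and sparsity levels, that the probability is locally constant outside a closed set of measure zero. Recovery of a sign pattern is decided by comparing one continuous function with 1. This function is homogeneous in a block of columns, so equality occurs at most once on each ray. No perturbation theory, duality, or general position result is needed. The other three theorems of that paper are also proved, in a few lines each. Its qualitative assertion that most mixing matrices have nearly the same recovery probability is not proved here.**

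***Index Terms*—Blind source separation (BSS), homogeneity, null space property, recoverability, sparse representation.**

## I. Introduction

Minimization of the 1-norm is a standard way of finding sparse solutions of linear equations [2]. In blind source separation (BSS) with more sources than sensors, it forms the second stage of a method whose first stage estimates the mixing matrix [3], [4]. Li, Amari, Cichocki, and Guan [1] asked how likely the second stage is to return the true source.

Conditions for recovery in terms of the null space of the mixing matrix appear in [5], [6]. The condition for an individual vector is classical; see [7] and [8, Theorem 4.30]. An equivalent condition uses a dual certificate [9]. Uniqueness of the solution for almost every matrix has been studied in [4], [10], [11], and the connection with faces of polytopes in [12].

We consider the noiseless model

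$$\boldsymbol{x}^*=\boldsymbol{A}\boldsymbol{s}^*,\qquad \boldsymbol{A}\in R^{n\times m},\quad 1\le n<m, \tag{1}$$

where the mixing matrix $\boldsymbol{A}$ has been correctly identified. The source vector $\boldsymbol{s}^*$ is estimated by solving

$$(P_1)\qquad \min\|\boldsymbol{s}\|_1,\quad\text{s. t. }\boldsymbol{A}\boldsymbol{s}=\boldsymbol{x}^*.$$

We call $\boldsymbol{s}^*$ *recoverable* if it is the unique solution of $(P_1)$. This is the meaning of "$\boldsymbol{s}^*=\boldsymbol{s}_1$" in the proofs of [1].

Suppose that the sign pattern of $\boldsymbol{s}^*$ is uniformly random with $l$ nonzero entries, and let $P(l,\boldsymbol{A})$ be the probability of recovery for a given $\boldsymbol{A}$. The analysis in [1] integrates $P(l,\boldsymbol{A})$ over $\boldsymbol{A}$. It rests on Theorem 3 of that paper, which states that $P(l,\boldsymbol{A})$ is continuous in $\boldsymbol{A}$ almost everywhere. We take this as the main theorem.

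The proof in [1] occupies three appendices. It converts a family of optimization problems into standard linear programs, proves a perturbation lemma for their solutions, and invokes nondegeneracy and almost sure uniqueness. Other proofs can be assembled from the literature. One can combine dual certificates [9] with generic uniqueness [10], [11], or combine [12] with the stability of simplicial polytopes. One can also apply the Tarski–Seidenberg theorem and the dimension theory of semialgebraic sets [13]. Each of these routes passes the work to other theorems.

The proof given here uses one observation. Multiplying a suitable block of columns by $\lambda>0$ multiplies the quantity that decides recovery by $\lambda$, so a tie between success and failure can occur for at most one $\lambda$. To our knowledge, this argument has not been used for the theorem before. We also prove Theorems 1, 2, and 4 of [1], keeping their numbers, so that no result on 1-norm minimization is assumed.

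Section II treats a given mixing matrix. Section III contains the main theorem and its consequences for a random mixing matrix. Section IV gives two examples, and Section V concludes. The proofs are in the appendices.

## II. Preliminaries

Let $\boldsymbol{t}=\mathrm{sign}(\boldsymbol{s}^*)\in\{-1,0,1\}^m$, and let $G$ be the index set of its nonzero entries. With $[y]_+=\max(y,0)$, define

$$\Phi_{\boldsymbol{t}}(\boldsymbol{\delta})=\sum_{k=1}^m[t_k\delta_k]_+,\qquad M(\boldsymbol{A},\boldsymbol{t})=\max_{\boldsymbol{\delta}\in D}\Phi_{\boldsymbol{t}}(\boldsymbol{\delta}), \tag{2}$$

where $D=\{\boldsymbol{\delta}\mid\boldsymbol{A\delta}=\boldsymbol{0},\ \|\boldsymbol{\delta}\|_1=1\}$. This set is compact, and it is nonempty because $n<m$. For each nonempty $J\subseteq G$, consider also the problem

$$\max\sum_{k\in J}|\delta_k|,\quad\text{s. t. }\boldsymbol{\delta}\in D,\quad t_k\delta_k>0\ (k\in J),\quad t_k\delta_k\le0\ (k\in G\setminus J). \tag{3}$$

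*Theorem 1:* For every $\boldsymbol{A}$ and $\boldsymbol{s}^*$ in (1),

$$\min_{\boldsymbol{s}\ne\boldsymbol{s}^*,\ \boldsymbol{As}=\boldsymbol{x}^*}\frac{\|\boldsymbol{s}\|_1-\|\boldsymbol{s}^*\|_1}{\|\boldsymbol{s}-\boldsymbol{s}^*\|_1}=1-2M(\boldsymbol{A},\boldsymbol{t}). \tag{4}$$

Moreover, the following statements are equivalent.

1. $\boldsymbol{s}^*$ is recoverable.
2. $M(\boldsymbol{A},\boldsymbol{t})<\frac12$.
3. For every nonempty $J\subseteq G$ for which (3) is solvable, its optimal value is less than $\frac12$.

The proof is in Appendix I.

*Remarks 1:*

1. The feasible set of (3) need not be closed. "Solvable" may therefore mean either that (3) is feasible, its value being a supremum, or that the maximum is attained. The proof covers both readings.
2. The idea behind Theorem 1 is the classical one of [1], [7], [8]: the 1-norm is convex and is locally linear along each ray from $\boldsymbol{s}^*$. We only compress it into one identity, which yields necessity and sufficiency together. The relation between null space constants and growth bounds such as (4) is discussed in [14].

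A solution $\boldsymbol{s}_1$ of $(P_1)$ satisfies $\boldsymbol{As}_1=\boldsymbol{x}^*$. Applying Theorem 1 to it gives the next result.

*Theorem 2:* A solution $\boldsymbol{s}_1$ of $(P_1)$ is unique if and only if statement 3 of Theorem 1 holds for $\boldsymbol{t}=\mathrm{sign}(\boldsymbol{s}_1)$.

By Theorem 1, recoverability depends on $\boldsymbol{s}^*$ only through $\boldsymbol{t}$. Put $I(\boldsymbol{A},\boldsymbol{t})=1$ if $M(\boldsymbol{A},\boldsymbol{t})<\frac12$, and $I(\boldsymbol{A},\boldsymbol{t})=0$ otherwise. We use the source model of [1].

*Assumption 1:* For a fixed $l\in\{0,\ldots,m\}$, the vector $\mathrm{sign}(\boldsymbol{s}^*)$ is uniformly distributed over the $N=2^l\binom ml$ sign vectors $\boldsymbol{t}(1),\ldots,\boldsymbol{t}(N)$ with $l$ nonzero entries.

Under this assumption, the recoverability probability for a given matrix is

$$P(l,\boldsymbol{A})=\frac1N\sum_{q=1}^N I(\boldsymbol{A},\boldsymbol{t}(q)). \tag{5}$$

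## III. Probability of Recoverability Under a Random Mixing Matrix

We now let the mixing matrix vary. The main theorem is as follows.

*Theorem 3:* Let $1\le n<m$. There is a closed set $Z\subset R^{n\times m}$ of Lebesgue measure zero such that, for every sign vector $\boldsymbol{t}$, the function $I(\cdot,\boldsymbol{t})$ is locally constant outside $Z$. Hence, under Assumption 1 and for every $l$, $P(l,\boldsymbol{A})$ is locally constant, and in particular continuous, at every $\boldsymbol{A}\notin Z$.

The proof is in Appendix II.

*Remark 2:* To see the idea, suppose that $|G|\le n$. Choose $n$ linearly independent columns that include those indexed by $G$, and multiply all the other columns by $\lambda$. This leaves $\boldsymbol{x}^*$ unchanged and divides the cost of using the other columns by $\lambda$. The best saving obtained from them can balance that cost for at most one value of $\lambda$.

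Generic uniqueness is an input to the proof in [1]. Here it is a consequence, proved in Appendix III. The statement itself is known [10], [11].

*Corollary 1:* Let $Z$ be the set constructed in Appendix II. If $\boldsymbol{A}\notin Z$, then $(P_1)$ has a unique solution for every $\boldsymbol{s}^*$.

Thus Theorem 3 also holds if success is defined by the output of a solver that breaks ties arbitrarily.

Next, let $\boldsymbol{A}$ be random, and write $P(\boldsymbol{t})$ for the probability that $I(\boldsymbol{A},\boldsymbol{t})=1$.

*Theorem 4:* Suppose that the distribution of $\boldsymbol{A}$ is invariant under permutations and sign changes of its columns. This holds, for example, if the entries are independent and uniform on $[-1,1]$. Then, for every $l$,

$$P(\boldsymbol{t}(1))=\cdots=P(\boldsymbol{t}(N)). \tag{6}$$

The proof is in Appendix IV. It is the symmetry argument of [1], applied directly to $(P_1)$.

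Suppose that Assumption 1 and the hypothesis of Theorem 4 hold, and that $\boldsymbol{s}^*$ is independent of $\boldsymbol{A}$. By (5) and (6), the overall recoverability probability is

$$p=P(n,m,l)=E\,P(l,\boldsymbol{A})=P(\boldsymbol{t}(1)). \tag{7}$$

In [1], $p$ is estimated by the average $\hat p$ of $P(l,\boldsymbol{A})$ over $k_0$ independent samples of $\boldsymbol{A}$. Since $0\le P(l,\boldsymbol{A})\le1$, we have $E[P(l,\boldsymbol{A})^2]\le p$, and therefore

$$E\,\hat p=p,\qquad E(\hat p-p)^2\le\frac{p(1-p)}{k_0}. \tag{8}$$

*Remark 3:* Proposition 1 and the Observation in [1] assert that most pairs of recovery events are nearly uncorrelated, and that a single sample of $\boldsymbol{A}$ usually gives a good estimate of $p$. They are stated without error bounds and are not used in the four theorems. We do not prove them. Inequality (8) justifies a single sample when $p$ is close to 0 or 1. For uniform entries, this occurs in large problems with proportional dimensions away from the phase transition [15].

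## IV. Examples

The following examples can be checked by hand. They show the limits of Theorems 3 and 4.

*Example 1:* Let $n=2$, $m=3$, $l=1$, and

$$\boldsymbol{A}_c=\begin{bmatrix}1&0&c\\0&1&c\end{bmatrix},\qquad 0<c\le1.$$

The null space is spanned by $(c,c,-1)^T$. Writing $\boldsymbol{e}_k$ for the coordinate vectors, we have

$$M(\boldsymbol{A}_c,\pm\boldsymbol{e}_1)=M(\boldsymbol{A}_c,\pm\boldsymbol{e}_2)=\frac{c}{2c+1},\qquad M(\boldsymbol{A}_c,\pm\boldsymbol{e}_3)=\frac1{2c+1}.$$

Hence $P(1,\boldsymbol{A}_c)=\frac23$ for $c\le\frac12$, and $P(1,\boldsymbol{A}_c)=1$ for $c>\frac12$. The exceptional set in Theorem 3 therefore cannot be omitted.

For $c\ne\frac12$, all comparisons with $\frac12$ are strict and persist for nearby matrices. Thus both values of $P(1,\boldsymbol{A})$ have positive probability under uniform entries. In particular, the identity $P(1,\boldsymbol{A})=1$ stated in [1, Sec. II] requires an additional hypothesis on the columns. None of the four theorems depends on it.

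*Example 2:* Let $m=n+1$ and $1\le l<m/2$. If the null space of $\boldsymbol{A}'$ is spanned by $(1,\ldots,1)^T$, then $M(\boldsymbol{A}',\boldsymbol{t})\le l/m$, so $P(l,\boldsymbol{A}')=1$. If the null space of $\boldsymbol{A}''$ is spanned by $\boldsymbol{e}_1$, then $M(\boldsymbol{A}'',\boldsymbol{t})=|t_1|$, so $P(l,\boldsymbol{A}'')=1-l/m$.

Choose one of these matrices with equal probability, and apply a uniformly random signed permutation to its columns. Theorem 4 applies to the resulting matrix, but $P(l,\boldsymbol{A})$ has variance $l^2/(4m^2)$. This does not tend to zero when $l$ is proportional to $m$. Hence column symmetry alone cannot justify the single-sample approximation. The example makes no claim about matrices with independent entries.

## V. Concluding Remarks

We have proved the four theorems of [1] for noiseless real mixtures, with their original hypotheses or weaker ones. The simplification lies chiefly in the almost everywhere continuity theorem. A change of normalization in the null space produces a function that is both continuous and homogeneous. Continuity makes strict success and strict failure stable, and homogeneity makes ties negligible. These two facts replace the linear programming reformulation, the perturbation lemma, and the uniqueness and nondegeneracy arguments of the original proof.

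## Appendix I
## Proof of Theorem 1

For real numbers $a$ and $d$,

$$|a-d|=|a|+|d|-2\min\{|a|,[\mathrm{sign}(a)d]_+\}.$$

Indeed, the left side equals $|a|+|d|$ if $ad\le0$, and $\big||a|-|d|\big|$ otherwise. Summing over the coordinates gives, for every nonzero $\boldsymbol{\delta}$ with $\boldsymbol{A\delta}=\boldsymbol{0}$,

$$\|\boldsymbol{s}^*-\boldsymbol{\delta}\|_1-\|\boldsymbol{s}^*\|_1\ \ge\ \|\boldsymbol{\delta}\|_1-2\Phi_{\boldsymbol{t}}(\boldsymbol{\delta})\ \ge\ (1-2M(\boldsymbol{A},\boldsymbol{t}))\|\boldsymbol{\delta}\|_1.$$

Both inequalities are equalities when $\boldsymbol{\delta}$ is a positive multiple of a maximizer in (2), small enough that $|\delta_k|\le|s_k^*|$ for all $k\in G$. This proves (4), and hence the equivalence of statements 1 and 2.

On the feasible set of (3), the objective equals $\Phi_{\boldsymbol{t}}$, so statement 2 implies statement 3. If statement 2 fails, take a maximizer $\boldsymbol{\delta}$ in (2). The set $J=\{k\mid t_k\delta_k>0\}$ is nonempty, and for this $J$ problem (3) attains the value $M(\boldsymbol{A},\boldsymbol{t})\ge\frac12$. Thus statement 3 fails. □

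## Appendix II
## Proof of Theorem 3

There are finitely many sign vectors, so it suffices to find a closed null set $Z_{\boldsymbol{t}}$ for each $\boldsymbol{t}$ and take $Z$ to be their union.

If $|G|>n$, some $\boldsymbol{\delta}\in D$ is supported in $G$. Then $\Phi_{\boldsymbol{t}}(\boldsymbol{\delta})+\Phi_{\boldsymbol{t}}(-\boldsymbol{\delta})=1$, so $I(\boldsymbol{A},\boldsymbol{t})=0$ for every $\boldsymbol{A}$. Take $Z_{\boldsymbol{t}}=\emptyset$.

If $|G|\le n$, number the columns so that $G\subseteq\{1,\ldots,n\}$, and write $\boldsymbol{A}=[\boldsymbol{B},\boldsymbol{C}]$ with $\boldsymbol{B}$ square. When $\det\boldsymbol{B}\ne0$, the null vectors of $\boldsymbol{A}$ are $\boldsymbol{\delta}=(\boldsymbol{B}^{-1}\boldsymbol{Cz},-\boldsymbol{z})$ with $\boldsymbol{z}\in R^{m-n}$, and

$$2\Phi_{\boldsymbol{t}}(\boldsymbol{\delta})-\|\boldsymbol{\delta}\|_1=h(\boldsymbol{B}^{-1}\boldsymbol{Cz})-\|\boldsymbol{z}\|_1,\qquad h(\boldsymbol{y})=\sum_{k=1}^n\big(2[t_ky_k]_+-|y_k|\big).$$

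Normalizing by $\|\boldsymbol{z}\|_1=1$ instead of $\|\boldsymbol{\delta}\|_1=1$ does not change the sign of the maximum of this expression. Hence

$$\mathrm{sign}(2M(\boldsymbol{A},\boldsymbol{t})-1)=\mathrm{sign}(\rho(\boldsymbol{B},\boldsymbol{C})-1),\qquad \rho(\boldsymbol{B},\boldsymbol{C})=\max_{\|\boldsymbol{z}\|_1=1}h(\boldsymbol{B}^{-1}\boldsymbol{Cz}). \tag{9}$$

The function $\rho$ is continuous where $\det\boldsymbol{B}\ne0$, being the maximum of a jointly continuous function over a fixed compact set. By (9), $I(\cdot,\boldsymbol{t})$ is locally constant on the open set $\{\det\boldsymbol{B}\ne0,\ \rho\ne1\}$. Let $Z_{\boldsymbol{t}}$ be its complement.

The singular matrices $\boldsymbol{B}$ form a null set. For every other $\boldsymbol{B}$,

$$\rho(\boldsymbol{B},\lambda\boldsymbol{C})=\lambda\rho(\boldsymbol{B},\boldsymbol{C})\qquad(\lambda>0),$$

so $\{\boldsymbol{C}\mid\rho(\boldsymbol{B},\boldsymbol{C})=1\}$ meets each ray from the origin at most once. Integration in polar coordinates shows that this set is null. By Fubini's theorem, $Z_{\boldsymbol{t}}$ is null. The assertion about $P(l,\boldsymbol{A})$ follows from (5). □

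## Appendix III
## Proof of Corollary 1

Take a solution $\boldsymbol{s}$ of $(P_1)$ with the fewest nonzero entries, and put $\boldsymbol{t}=\mathrm{sign}(\boldsymbol{s})$. Suppose that $\boldsymbol{s}$ has more than $n$ nonzero entries. Then a nonzero null vector $\boldsymbol{\delta}$ is supported on them, and we choose its sign so that $\sum_kt_k\delta_k\ge0$. Some $t_k\delta_k$ is positive. Increase $\epsilon$ from zero until a nonzero entry of $\boldsymbol{s}-\epsilon\boldsymbol{\delta}$ first vanishes. The 1-norm does not increase, so we obtain a sparser solution, a contradiction.

Thus $\boldsymbol{s}$ has at most $n$ nonzero entries. Since $\boldsymbol{s}$ is a solution, (4) gives $M(\boldsymbol{A},\boldsymbol{t})\le\frac12$. Since $\boldsymbol{A}\notin Z_{\boldsymbol{t}}$, (9) excludes equality. By Theorem 1, $\boldsymbol{s}$ is the unique solution. □

## Appendix IV
## Proof of Theorem 4

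By compactness of the unit 1-norm sphere, the set $\{\boldsymbol{A}\mid M(\boldsymbol{A},\boldsymbol{t})\ge\frac12\}$ is closed. Hence $P(\boldsymbol{t})$ is defined for every distribution of $\boldsymbol{A}$.

Let $\boldsymbol{t}$ and $\boldsymbol{t}'$ each have $l$ nonzero entries, and choose a signed permutation matrix $\boldsymbol{T}$ with $\boldsymbol{Tt}=\boldsymbol{t}'$. The substitution $\boldsymbol{s}\mapsto\boldsymbol{Ts}$ preserves the 1-norm and carries $(P_1)$ for $(\boldsymbol{A},\boldsymbol{t})$ to $(P_1)$ for $(\boldsymbol{AT}^{-1},\boldsymbol{t}')$. Thus $I(\boldsymbol{A},\boldsymbol{t})=I(\boldsymbol{AT}^{-1},\boldsymbol{t}')$. Since $\boldsymbol{AT}^{-1}$ and $\boldsymbol{A}$ have the same distribution, $P(\boldsymbol{t})=P(\boldsymbol{t}')$. □
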